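# Compiling Existential-Positive Queries with Negation: Variables, Alternations and Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berkholz and Chen showed that rewriting an existential-positive query into a negation-free sentence with boundedly many variables can increase its size exponentially. We ask whether negation avoids this, and how deeply it must be nested to do so. For all $n$ and $\ell$ we give an existential-positive sentence on directed graphs, of size at most $n$ and expressible with two variables, for which every equivalent first-order sentence with $\ell$ variables, $d$ alternating quantifier blocks and size $s$ satisfies $\ell(\log s+d\log n)=\Omega(n)$. For every fixed $\ell\ge 2$, the worst-case blow-up is therefore $2^{\Theta(n)}$, unconditionally, up to $\Omega(n/\log n)$ blocks. Deep alternation does help: we give queries that have polynomial-size rewritings with a constant number of variables, but only with polynomially many blocks. Both results also hold over infinitely many unary symbols. There, extending the lower bound to every linear number of blocks would separate NP from uniform NC¹.

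## 1 Introduction

**Overview.** Existential-positive queries are built from atoms with $\wedge$, $\vee$ and $\exists$. Sentences with boundedly many variables can be evaluated in polynomial time [25], so one would like to rewrite a query into that form whenever possible. Berkholz and Chen [3] determined for which signatures this causes an exponential increase in size, provided that the rewriting is free of negation.

A query optimiser need not obey this proviso. Bova and Chen [6] proved that negation never saves a *variable* when expressing an existential-positive query. This paper asks whether it saves *size*, and how much negation that takes.

**Measures and their motivations.** Besides size and number of variables, we count alternating *quantifier blocks*. In database terms, this is essentially the nesting depth of NOT EXISTS. Alternation lets a sentence use one subformula several times. For example,

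$$\exists z\,\forall x'\,\forall y'\,\bigl(((x',y')=(x,z)\vee(x',y')=(z,y))\to\theta(x',y')\bigr) \tag{1}$$

composes $\theta$ with itself while mentioning it once. Iterating (1) and reusing variables describes a walk of length $2^n$ in size $O(n)$.

Even a sentence with one block may contain an arbitrary Boolean formula. On databases of polynomial size, neither monotone nor bounded-depth circuit lower bounds apply to it. We therefore work with databases that are much larger than the rewriting.

### 1.1 Our contribution

Call a pair $(\sigma,k)$ of a signature and a positive integer *rich* if $\sigma$ has infinitely many symbols of positive arity, or if $k\ge2$ and $\sigma$ has a symbol of arity at least two. The first two results hold for every rich pair and concern existential-positive sentences that are expressible with $k$ variables.

*A trade-off (Theorem 5.4).* For all $n,\ell\ge2$ there is such a sentence of size at most $n$ whose rewritings with $\ell$ variables, $d$ blocks and size $s$ all satisfy

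$$\ell\,(\log s+d\log n)\ \ge\ \varepsilon n,$$

where $\varepsilon>0$ is an absolute constant. For fixed $\ell\ge k$ and up to $\varepsilon n/(2\ell\log n)$ blocks, the negation-free upper bound $2^nn^{O(1)}$ of [3] is thus optimal up to the constant in the exponent.

*Deep alternation helps (Theorems 3.2 and 5.5).* There are such sentences $\chi_m$ of size $m^{O(1)}$ that have rewritings of size $m^{O(1)}$ with a constant number of variables. Yet every rewriting with at most $m$ variables has size $m^{\Omega(m)}$ if it is negation-free or has at most $\varepsilon m$ blocks.

Two further results show the limits of unconditional lower bounds. For pairs that are not rich, a polynomial-size compilation either exists by [3], or exists exactly when $\mathrm{NP}\subseteq\mathrm{NC}^1/\mathrm{poly}$ (Theorem 4.1). Over unary signatures, if NP equals uniform NC¹, then polynomial size is achievable with $O(1)$ variables and $O(n)$ blocks (Theorem 6.1).

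### 1.2 Related work

The unconditional bounds of [3] have the form $2^{n^{\epsilon}}$ and apply to positive targets. For arbitrary tractable targets, [3, 8] exclude computable polynomial-size compilations under complexity assumptions. Among unconditional results with negation, Vinall-Smeeth [26] proved that $k+1$ variables are exponentially more succinct than $k$ for general first-order sentences. Uezato and Nakamura [24] gave three-variable existential-positive queries that need exponential size in two-variable logic and in the calculus of relations. In our lower bounds the query needs only one or two variables, while the rewriting may use any fixed number, or a growing number.

Our proof follows Rossman's strategy for the clique problem [21]: plant a witness in a random input, find a gate that is sensitive to a medium-sized part of it, and exclude such gates by the switching lemma. Related planted problems are studied in [1]. Detecting a codeword in given lists is Andreev's problem, studied for monotone and bounded-depth circuits in [2, 20]. Harnik and Raz [11] used bounded independence in the monotone setting. To make Rossman's strategy apply, we balance a sentence in the manner of [7, 22, 23], so that $d$ and $\log s$ contribute additively.

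The algorithm behind the short rewriting of $\chi_m$ uses known ideas. It combines the interpolation argument of Kalev and Ta-Shma [15], which builds on [10], with Kopparty's power-series lifting [17]. Holmgren and Wein [13] used codes that are locally uniform but efficiently decodable for a different separation.

In ontology-based data access, first-order rewritings are known to be shorter than positive existential ones [9], and characterisations by $\mathrm{NC}^1$ resembling Theorem 4.1 appear in [4]. Those results do not concern the number of variables or alternations.

## 2 Preliminaries

### 2.1 Logic and structures

We use relational first-order logic with equality. Symbols of arity zero are called *propositional*. An element of a structure is *isolated* if it occurs in no tuple of any relation. Logarithms are binary.

The *size* $\|\psi\|$ is the number of nodes in the syntax tree of $\psi$. A formula has *at most $d$ blocks*, where $d\ge1$, if in its negation normal form the quantifiers on each branch form at most $d$ runs of equal type. It is *positive* if it contains no negation.

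### 2.2 Fragments and compilations

As in [3], $\mathrm{EP}^k$ consists of the existential-positive sentences with at most $k$ variables, and ${\approx}\mathrm{EP}^k$ of the existential-positive sentences equivalent to one of these. We write $\mathrm{FO}^{\ell,d}$ for the sentences with at most $\ell$ variables and at most $d$ blocks. A subscript specifies the signature. A *compilation* maps sentences to equivalent sentences. Its *size* at $n$ is the largest output size on inputs of size at most $n$.

We use three results of [3].

- **(F1)** There is a compilation from ${\approx}\mathrm{EP}^k_\sigma$ to $\mathrm{EP}^k_\sigma$ of size $2^nn^{O(1)}$.
- **(F2)** If $(\sigma,k)$ is not rich, then ${\approx}\mathrm{EP}^k_\sigma={\approx}\mathrm{EP}^1_\sigma$.
- **(F3)** If $(\sigma,k)$ is not rich, and $\sigma$ is finite or has at most one non-propositional symbol, then there is a polynomial-size compilation from ${\approx}\mathrm{EP}^k_\sigma$ to $\mathrm{EP}^k_\sigma$.

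### 2.3 Words and codes in structures

Fix a rich pair $(\sigma,k)$ and a word length $L$. We define a step formula $S(x,x')$ and label formulas $\Lambda_{j,b}(x)$ for $j\in[L]$ and $b\in\{0,1\}$.

*Case 1: $\sigma$ has infinitely many non-propositional symbols.* Choose distinct such symbols $R_{j,b}$. Let $S$ be $x=x'$ and let $\Lambda_{j,b}$ be $R_{j,b}(x,\dots,x)$.

*Case 2: otherwise.* Choose $R$ of arity at least two, and regard $R(x,y,\dots,y)$ as an edge from $x$ to $y$. For $b\in\{0,1,2,3\}$, let $Z_b$ be the oriented path with $b+2$ forward edges, then one backward edge, then $5-b$ forward edges. Let $\zeta_b(x,y)$ be the conjunctive query saying that a homomorphism maps $Z_b$ into the structure with its start at $x$ and its end at $y$. Put

$$\Lambda_{j,b}(x)=\exists y\,\zeta_b(x,y),\qquad S(x,x')=\exists y\,(\zeta_2(x,y)\wedge\zeta_3(x',y)).$$

In both cases, for $\bar x=(x^1,\dots,x^L)$, let

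$$\mathrm{Path}(\bar x)=\bigwedge_{j<L}S(x^j,x^{j+1})\wedge\bigwedge_{j\le L}\bigl(\Lambda_{j,0}(x^j)\vee\Lambda_{j,1}(x^j)\bigr).$$

Let $F(x^1)=\exists x^2\cdots\exists x^L\,\mathrm{Path}(\bar x)$. Let $B_{j,b}(x)$ say that $j-1$ steps of $S$ lead from $x$ to an element satisfying $\Lambda_{j,b}$. By reusing variables along paths, $F$ and $B_{j,b}$ can be written as two-variable existential-positive formulas of size $O(L)$.

The *word* of an element satisfying $F$ has $j$th bit $1$ exactly when the element satisfies $B_{j,1}$. Let $W(\mathbf A)\subseteq\{0,1\}^L$ be the set of these words. A structure is *consistent* if it falsifies

$$\mathrm{Inc}=\exists x\bigvee_j\bigl(B_{j,0}(x)\wedge B_{j,1}(x)\bigr).$$

In a consistent structure, if $\mathrm{Path}(\bar a)$ holds, then $\Lambda_{j,b}(a^j)$ holds exactly when $b$ is the $j$th bit of the word of $a^1$.

A *word sentence* is the existential closure of $\bigwedge_i\mathrm{Path}(\bar x_i)\wedge\Theta$, where the tuples $\bar x_i$ are disjoint and $\Theta$ is a positive Boolean combination of label formulas. Word sentences and $\mathrm{Inc}$ belong to ${\approx}\mathrm{EP}^k_\sigma$. To see this, expand them into unions of conjunctive queries. In Case 1, after eliminating equalities, every atom has a single variable. In Case 2, every conjunctive query is an oriented forest and needs only two variables.

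**Lemma 2.1.** *Let $\Gamma$ be a CNF over the bits of words $w_1,\dots,w_t\in\{0,1\}^L$ and some auxiliary variables. Suppose that $\Gamma$ forces the first bits of $w_1$ and $w_2$ to differ. There is a word sentence $\varphi_\Gamma$ of size $O(tL+|\Gamma|)$ that holds in a consistent structure $\mathbf A$ exactly when some $w_1,\dots,w_t\in W(\mathbf A)$ extend to a satisfying assignment of $\Gamma$.*

*Proof.* Obtain $\Theta$ from $\Gamma$ as follows. Replace the literal "bit $j$ of $w_i$ is $b$" by $\Lambda_{j,b}(x_i^j)$. For auxiliary $y$, replace the literal "$y=b$" by $\Lambda_{1,b}(y)$. By consistency no element satisfies both $\Lambda_{1,0}$ and $\Lambda_{1,1}$, so witnesses for $\varphi_\Gamma$ give a satisfying assignment. Conversely, elements carrying $w_1$ and $w_2$ supply both values for the auxiliary variables. ∎

**Lemma 2.2.** *There are structures $\mathbf D_w$, for $w\in\{0,1\}^L$, on a common universe of at most $24L$ elements, with the following property. Every disjoint union $\mathbf A$ of copies of these structures and isolated elements is consistent, and $W(\mathbf A)$ is the set of words used.*

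*Proof.* In Case 1, take one element that satisfies exactly the formulas $\Lambda_{j,w_j}$.

In Case 2, take vertices $a_1,\dots,a_L$ and start a copy of $Z_{w_j}$ at $a_j$. For $j<L$, also start a copy of $Z_2$ at $a_j$ and a copy of $Z_3$ at $a_{j+1}$, and identify their ends. The vertices of $\mathbf A$ have levels in $\{0,\dots,6\}$ that increase by one along each edge. Starts of copies have level $0$, ends have level $6$, and interior vertices have levels $1,\dots,5$.

A homomorphism from $Z_b$ must preserve levels. It therefore maps the interior of $Z_b$ into the interior of one copy of some $Z_{b'}$, and the start and end to the start and end of that copy. Both paths have eight edges, so it is an isomorphism, and $b=b'$. Thus $S$ holds exactly on the pairs $(a_j,a_{j+1})$, and the labels are as intended. ∎

We call the finite structures $\mathbf A$ of Lemma 2.2 *word databases*. In them, isolated elements are defined by a universal two-variable formula $\mathrm{iso}(x)$ of constant size.

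A *code* is a non-empty set $C\subseteq\Sigma^t$. It is *$r$-wise independent*, where $r\le t$, if any $r$ coordinates of a uniformly random codeword are independent and uniform in $\Sigma$. We encode pairs $(i,z)\in[t]\times\Sigma$ injectively as words $\langle i,z\rangle$ that begin with $i-1$ in binary, least significant bit first. A set of words *contains the codeword* $c$ if it contains $\langle i,c_i\rangle$ for every $i$.

## 3 Upper bounds

### 3.1 Simulating parallel algorithms

The words of a structure are ordered lexicographically, so they can serve as names for the gates of a circuit. In this subsection, $W(\mathbf A)$ may be defined from any two-variable existential formulas $F,B_{1,1},\dots,B_{L,1}$ of size $O(L)$.

Equality and order of the words of two elements are Boolean combinations of these formulas. A descending chain of existential quantifiers, with two alternating variable names, says that an element has at least $i$ smaller words. Hence "$|W(\mathbf A)|\ge i$" and "$x$ carries the $i$th word" are expressible with $O(1)$ variables, $O(1)$ blocks and size polynomial in $i$ and $L$.

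**Lemma 3.1.** *Let $\mathcal T$ be a logspace transducer that maps a string $u$ and a sorted set of words $W$ to a Boolean circuit with constant inputs. For all $L,u,T$ there is a sentence with $O(1)$ variables, $O(L+T)$ blocks and size $(L+|u|+T)^{O(1)}$ with the following property. If $|W(\mathbf A)|\ge\max(2,L,|u|)$ and $\mathcal T(u,W(\mathbf A))$ has depth at most $T$, then the sentence holds in $\mathbf A$ exactly when this circuit outputs $1$. The constants do not depend on $L$, $u$ or $T$.*

*Proof.* Make $W=W(\mathbf A)$ into an ordered structure $\mathbf W$. Unary relations mark its first $L$ elements, its first $|u|$ elements, and the positions of the ones of $u$. A binary relation joins $w$ to the $j$th element whenever $w_j=1$. The pair $(u,W)$ is logspace computable from $\mathbf W$.

At a constant-factor cost in depth, assume that all gates are NAND gates, where a gate without inputs has value $0$. Name the gates by tuples over $W$ of constant length. The wire relation and the output gate are logspace queries on $\mathbf W$. On ordered structures, every such query is definable in first-order logic with transitive closure [14].

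Since $|W|\le2^L$, each transitive closure can be replaced by $O(L)$ iterations of (1), applied to tuples. This gives formulas $\mathrm{Wire}$ and $\mathrm{Out}$ of size $O(L)$ with $O(1)$ variables. Let $\mathrm{Val}_0$ be true and put

$$\mathrm{Val}_{i+1}(\bar g)=\exists\bar g'\,\bigl(\mathrm{Wire}(\bar g',\bar g)\wedge\neg\mathrm{Val}_i(\bar g')\bigr),$$

reusing variables. By induction, $\mathrm{Val}_i$ is correct on all gates of depth less than $i$. For a suitable $i=O(T)$, the sentence $\exists\bar g\,(\mathrm{Out}(\bar g)\wedge\mathrm{Val}_i(\bar g))$ therefore evaluates the circuit, and it has $O(L+T)$ blocks.

Finally, relativise its quantifiers to $F$, and replace equality and the relations of $\mathbf W$ by their definitions in $\mathbf A$. By the remarks before the lemma, these have polynomial size, $O(1)$ variables and $O(1)$ blocks. ∎

### 3.2 A query for which negation helps

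Fix a rich pair. Let $m$ be large, let $p$ be a prime in $[m^4,2m^4]$, and put

$$\beta=\lceil\log p\rceil,\qquad \mu=(m+1)\beta+1,\qquad r=40m,\qquad L=(\mu+1)\beta .$$

For large $m$ we have $r\mu^2\le p$, $L\le p$ and $pL\le m^6$.

Let $\Sigma=\mathbb F_p^{\mu}$, and index the $t=p$ coordinates by $\mathbb F_p$. The *multiplicity code* $C_m$ (see [18]) has, for each $f\in\mathbb F_p[X]$ of degree less than $r\mu$, the codeword

$$\bigl(f(a),f'(a),\dots,f^{(\mu-1)}(a)\bigr)_{a\in\mathbb F_p}.$$

By Hermite interpolation, $C_m$ is $r$-wise independent.

The word $\langle a,z\rangle$ lists $a,z_0,\dots,z_{\mu-1}$ with $\beta$ bits each. The *key* of $z$ is $(z_0,\dots,z_{m-1})$. Thus the first $\mu-1$ bits of the word encode $a$ and the key.

Let $\mathrm{Col}$ be the word sentence saying that two distinct words agree on their first $\mu-1$ bits. Let $\Gamma$ be a polynomial-size CNF, with auxiliary variables, saying that $w_1,\dots,w_p$ encode a codeword of $C_m$. Define

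$$\chi_m=\mathrm{Inc}\vee\mathrm{Col}\vee\varphi_\Gamma .$$

This sentence belongs to ${\approx}\mathrm{EP}^k_\sigma$ and has size $m^{O(1)}$. The disjunct $\mathrm{Col}$ makes it true whenever there are too many words for decoding.

**Theorem 3.2.** *There is an absolute constant $\kappa$ such that, for large $m$, the sentence $\chi_m$ is equivalent to a first-order sentence with $\kappa$ variables and size $m^{O(1)}$.*

*Proof.* Put $W=W(\mathbf A)$ and $N=|W|$. The sentence $\mathrm{Inc}$, the condition $N\ge p$, and $\mathrm{Col}$ on consistent structures are all expressible in polynomial size with $O(1)$ variables. If $\mathrm{Inc}$ and $\mathrm{Col}$ fail, then $N\le2^{\mu-1}$. If $N<p$, then $W$ contains no codeword.

It remains to decide whether $W$ contains a codeword when $p\le N\le2^{\mu-1}$. By Lemma 3.1, with $u$ encoding $m$ and $p$, it suffices to do this by logspace-constructible circuits of depth $m^{O(1)}$.

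Put $\nu=\lfloor\log N\rfloor+1\le\mu$. For a polynomial $Q(Y_0,\dots,Y_{\nu-1})$, write $Q(z)=Q(z_0,\dots,z_{\nu-1})$ and $Q[f]=Q(f,f',\dots,f^{(\nu-1)})$. The algorithm ignores words that encode no pair.

1. Find a non-zero multilinear $Q_0$ with $Q_0(z)=0$ for all $\langle a,z\rangle\in W$. This is a homogeneous linear system with at most $N$ equations and $2^\nu\in(N,2N]$ unknowns.
2. While $Q_i$ is not constant, let $Y_j$ be its variable of highest index, and let $Q_{i+1}$ be the coefficient of $Y_j$ in $Q_i$. The chain ends in a non-zero constant.
3. For each such $i$, with its index $j$, and each $\langle a,z\rangle\in W$ with $Q_{i+1}(z)\ne0$, compute a candidate. Start with $g_j=\sum_{e\le j}z_e(X-a)^e/e!$. For $e=j+1,\dots,r\mu-1$, let $\tau_e$ be the coefficient of $(X-a)^{e-j}$ in $Q_i[g_{e-1}]$. Put $g_e=g_{e-1}+\alpha_e(X-a)^e$, where
$$\tau_e+\alpha_e\,\frac{e!}{(e-j)!}\,Q_{i+1}(z)=0. \tag{2}$$
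As $e<p$, this determines $\alpha_e$. The candidate is $g_{r\mu-1}$.
4. Accept if $W$ contains the codeword of some candidate.

Step 4 ensures soundness. For completeness, suppose that $W$ contains the codeword of $f$. Each $Q_i[f]$ has degree less than $\nu r\mu\le p$. Since $Q_0[f]$ vanishes on $\mathbb F_p$, it is zero. Hence there is an $i$ with $Q_i[f]=0$ and $Q_{i+1}[f]\ne0$. Choose $a$ with $Q_{i+1}[f](a)\ne0$, and let $z$ be the symbol of the codeword at $a$.

For these choices, $g_j$ is the Taylor polynomial of $f$ at $a$ of order $j$. Suppose that $g_{e-1}$ is the one of order $e-1$, and let $\alpha$ be the next Taylor coefficient. Modulo $(X-a)^{e-j+1}$, the derivatives of $f$ and $g_{e-1}$ of orders below $j$ agree, and those of order $j$ differ by $\alpha\frac{e!}{(e-j)!}(X-a)^{e-j}$. Comparing coefficients of $(X-a)^{e-j}$ in $Q_i[f]=0$ shows that $\alpha$ solves (2). By induction, $f$ is a candidate.

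Step 1 has uniform circuits of polynomial size and polylogarithmic depth in $N$ [5, 19]. The same holds for Step 4 and for each round of Steps 2 and 3, which use only comparisons and sums and products of truncated polynomials. Candidates are processed in parallel. There are $O(r\mu)$ rounds and $\log N\le\mu$, so the size is $N^{O(1)}$ and the depth is $m^{O(1)}$. ∎

## 4 Classification theorem

The following theorem covers all signatures. Its first item relies on Theorem 5.4, proved in the next section.

**Theorem 4.1.** *Fix $\sigma$, $\ell\ge k\ge1$ and $d\ge1$, and consider compilations from ${\approx}\mathrm{EP}^k_\sigma$ to $\mathrm{FO}^{\ell,d}_\sigma$.*

1. *If $(\sigma,k)$ is rich, the optimal size is $2^{\Theta(n)}$. For some $\delta>0$ depending on $\ell$, this remains true when $\lceil\delta n/\log n\rceil$ blocks are allowed.*
2. *If $(\sigma,k)$ is not rich, and $\sigma$ is finite or has at most one non-propositional symbol, polynomial size is achievable.*
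3. *In all other cases, polynomial size is achievable if and only if $\mathrm{NP}\subseteq\mathrm{NC}^1/\mathrm{poly}$. This remains true with no bound on the blocks.*

*Proof.* Item 1 follows from (F1) and Theorem 5.4, and item 2 is (F3). In item 3, $\sigma$ has infinitely many propositional symbols, and it has finitely many other symbols but at least two.

Suppose that $\mathrm{NP}\subseteq\mathrm{NC}^1/\mathrm{poly}$. The *type* of an element $a$ is the set of non-propositional $R$ with $R(a,\dots,a)$. By (F2), the truth of $\varphi\in{\approx}\mathrm{EP}^k_\sigma$ depends only on the propositional values and on the set $\tau$ of realised types. For each of the constantly many $\tau$, fix a finite structure realising it. Evaluating $\varphi$ there is in NP, so its value is given by a polynomial-size Boolean formula in the propositional symbols. Conjoin this formula with a one-variable, one-block description of $\tau$, and take the disjunction over $\tau$.

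Conversely, suppose that a polynomial-size compilation with $\ell$ variables exists. Express an NP language at a given input length as $\exists\bar y\,\Gamma(\bar x,\bar y)$, with $\Gamma$ a polynomial-size CNF. Choose distinct non-propositional symbols $R_0,R_1$. Replace each literal "$x_i=b$" by its own propositional symbol, and "$y=b$" by $R_b(y,\dots,y)$. The resulting sentence is in ${\approx}\mathrm{EP}^1_\sigma$.

Evaluate its compilation on the universe $\{0,1\}$ with $R_b=\{(b,\dots,b)\}$. This is a polynomial-size expression over the fixed finite algebra of subsets of $\{0,1\}^\ell$. Such expressions have Boolean circuits of logarithmic depth by standard balancing [23]; compare [25]. ∎

## 5 Lower bounds

### 5.1 From formulas to circuits

Circuits in this section have binary $\wedge$- and $\vee$-gates, $\neg$-gates and constants. The *$\wedge$-depth* of a gate is the largest number of $\wedge$-gates on a path ending at it, and *$\neg$-depth* is defined likewise. We place no bound on the number of $\vee$-gates on a path.

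**Lemma 5.1.** *Let $\psi\in\mathrm{FO}^{\ell,d}$ and $s=2\|\psi\|$. On structures with a fixed universe $V$ of size $v$, the value of $\psi$ is computed from the ground atoms by a circuit with $O(s^2v^{3\ell})$ gates, $\neg$-depth at most $d+1$, and $\wedge$-depth at most $4\log s+2d+6$.*

*Proof.* Put $\psi$ in negation normal form. Working from the root downwards, replace each $\forall x\,\theta$ by $\neg\exists x\,\theta'$, where $\theta'$ is the negation normal form of $\neg\theta$. The result has at most $s$ nodes and at most $d+1$ negations on each branch.

For a node $a$, let $|a|$ be the size of its subformula, and let $[a]\subseteq V^\ell$ be the set of satisfying assignments. A *context* is a pair $(a,b)$ such that $b$ lies in the subtree of $a$ and no node on the path from $a$ to $b$, except possibly $b$, is a negation. Let $[a,b](Y)$ be the value at $a$ when the value at $b$ is replaced by $Y\subseteq V^\ell$.

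Existential quantification, and union or intersection with a fixed set, commute with unions of non-empty families. Hence

$$[a,b](Y)=\bigcup_{X\subseteq Y,\ |X|\le1}[a,b](X). \tag{3}$$

We compute a table of bits for each node and each context. A node $a$ has weight $|a|$ and table $[a]$. A context $(a,b)$ has weight $|a|-|b|$, and its table lists $[a,b](X)$ for all $|X|\le1$. By (3), applying a context to a computed set takes one layer of $\wedge$-gates. Tables of atoms and of contexts of weight zero consist of inputs and constants.

*Let $a$ be a node of weight $w\ge2$.* Descend from $a$ to a child of size greater than $w/2$, for as long as there is one and the current node is not a negation. Let $b$ be the node reached. Then $(a,b)$ has weight less than $w/2$. Either $b$ is a negation, or its children have weight at most $w/2$. Compute $[b]$ from its children, and then $[a]=[a,b]([b])$.

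*Let $(a,b)$ be a context of weight $w\ge1$.* Let $e$ be the last node on its path with $|a|-|e|\le w/2$, and let $e'$ be the next node. Both $(a,e)$ and $(e',b)$ have weight at most $w/2$. The other child of $e$, if there is one, has weight less than $w$. Compute $[a,b](X)$ by applying to $[e',b](X)$ first the operation at $e$ and then the context $(a,e)$.

There are $O(s^2)$ tables, and each costs $O(v^{3\ell})$ gates. Follow a circuit path backwards from the output. Each step from one table to the next meets at most two $\wedge$-gates and decreases the weight. Moreover, each step (i) at least halves the weight, (ii) crosses a negation of the formula, or (iii) leads from a context to a node.

There are at most $\log s+1$ steps of kind (i). The top nodes of successive tables descend along one branch, so there are at most $d+1$ steps of kind (ii), and only these meet a $\neg$-gate. Contexts are entered only by steps of kind (i), so there are at most $\log s+1$ steps of kind (iii). The bounds follow. ∎

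A *$\lambda$-random restriction* independently leaves each variable free with probability $\lambda$, and otherwise gives it a uniformly random value. We use Håstad's switching lemma [12], in the form stated in [16, Section 4.4]. Under such a restriction, a DNF of width $w$ has decision-tree depth at least $h$ with probability at most $(5\lambda w)^h$.

**Lemma 5.2.** *Consider a circuit with $G$ gates, $\neg$-depth at most $\delta$ and $\wedge$-depth at most $\Delta$. Let $h=2^\eta\ge16$ with $\eta$ an integer, and put*

$$\lambda=h^{-3(\delta+\lfloor\Delta/\eta\rfloor+1)}\ \ge\ h^{-3(\delta+1)}\,8^{-\Delta}.$$

*With probability at least $1-G2^{-h}$, every gate has decision-tree depth at most $h$ under a $\lambda$-random restriction.*

*Proof.* Give a gate with $\neg$-depth $x$ and $\wedge$-depth $y$ the *stage* $x+\lfloor y/\eta\rfloor$. Apply one $h^{-3}$-random restriction for each stage $0,\dots,\delta+\lfloor\Delta/\eta\rfloor$ in turn.

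A gate of stage $i$ is computed by a monotone circuit of $\wedge$-depth at most $\eta$ from inputs, gates of lower stage, and negations of gates of lower stage. If all gates of lower stage already have decision trees of depth at most $h$, it is therefore a DNF of width at most $2^\eta h=h^2$. The next restriction fails to reduce it to depth $h$ with probability at most $(5/h)^h\le2^{-h}$. Sum over the gates. ∎

### 5.2 Planting a codeword

Let $C\subseteq\Sigma^t$ be a code whose pairs $(i,z)$ are encoded by words of length $L$. Let $\pi\colon\Sigma\to K$ be a map whose fibres have equal size. A *collision* is a pair of distinct words $\langle i,z\rangle,\langle i,z'\rangle$ with $\pi(z)=\pi(z')$.

Consider word databases that have at least $\ell$ isolated elements and use only words of the form $\langle i,z\rangle$. An $\ell$-variable sentence *detects* $C$ if it is true in all of these that contain a codeword, and false in all that contain neither a codeword nor a collision.

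**Lemma 5.3.** *There is an absolute constant $\gamma$ with the following property. Let $C$ be $r$-wise independent with $|C|\le|\Sigma|^{t/2}$, let $2\le\ell\le r/40$, and let $M$ be a positive integer with $M^4\le|K|$. If $\psi\in\mathrm{FO}^{\ell,d}$ detects $C$, then*

$$\log M\le\gamma\bigl(\log\|\psi\|+d\log(tL)\bigr). \tag{4}$$

*If $\psi$ is positive, then (4) holds with $d$ replaced by $1$.*

*Proof.* Suppose that (4) fails for a sufficiently large $\gamma$.

**Parameters.** Take $t$ groups of $M$ *slots*, where a slot is a copy of the universe from Lemma 2.2. Apply Lemma 5.1 to the union of the slots, and let $G$ be the number of gates. Let $h$ be the power of two in $[3tL,6tL)$, and take $\lambda$ from Lemma 5.2.

With $s=2\|\psi\|$ we have $1/\lambda\le h^{3d+6}s^{12}2^{6d+18}$. Since (4) fails and $t\ge80$, we may assume that $M$ exceeds any given absolute constant and that

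$$\max(s,\ 1/\lambda,\ 4th)\le M^{1/4}. \tag{5}$$

The universe has at most $24LtM\le M^2$ elements, so $G\le M^{7\ell}$. Since $M\le2^L$ and $7\ell\le t$, also $G\le2^{tL}$.

**Two experiments.** Each slot receives a symbol of $\Sigma$ and a Boolean variable that switches it on or off. A slot of group $i$ with symbol $z$ carries $\mathbf D_{\langle i,z\rangle}$ when it is on. It consists of isolated elements when it is off.

In the *null experiment*, choose all symbols independently and uniformly. Independently, choose a $\lambda$-random restriction $\rho$ of the slot variables. Abort if some group has fewer than $\lambda M/2$ free slots. Otherwise choose a uniformly random free slot $u_i$ in each group $i$. For $J\subseteq[t]$, define the database $\mathbf A_J$ as follows: slots fixed by $\rho$ take their fixed values, the slots $u_i$ with $i\in J$ are on, and all other free slots are off. Every $\mathbf A_J$ has at least $\ell$ isolated elements.

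The *planted experiment* is the same, except that we draw an independent uniform $c\in C$ and replace the symbol of each $u_i$ by $c_i$.

A slot that is off does not reveal its symbol. By $r$-wise independence, this gives:

$(\ast)$ For each fixed $I$ with $|I|\le r$, the family $(\mathbf A_J)_{J\subseteq I}$ has the same distribution in both experiments.

For a gate $g$, view $J\mapsto g(\mathbf A_J)$ as a multilinear polynomial over $\mathbb F_2$ in $t$ variables. The coefficient of the monomial indexed by $I$ is

$$g_I=\sum_{J\subseteq I}g(\mathbf A_J).$$

**Four unlikely events.** We bound the probabilities of the following events in the planted experiment. Events (b)–(d) include the condition that it does not abort.

*(a) The experiment aborts.* By the Chernoff bound and (5), this has probability at most $te^{-\lambda M/8}\le8M^{-1/2}$.

*(b) $\mathbf A_{[t]}$ contains a collision.* Within one group the symbols are independent and uniform. The probability is therefore at most $tM^2/|K|\le1/M$.

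*(c) Some $\mathbf A_J$ with $|J|\le r$ contains a codeword.* By $(\ast)$, for fixed $J$ this has probability at most $|C|(M/|\Sigma|)^t$. That is at most $M^{-t}$, since $|\Sigma|\ge M^4$. The total is at most $(2/M)^t$.

*(d) There are a gate $g$ and a set $I$ with $r/2<|I|\le r$ and $g_I=1$.* Fix $I$ and put $j=|I|$. By $(\ast)$ we may work in the null experiment. Condition on the symbols. Each ground atom is then a slot variable or a constant. By Lemma 5.2, except with probability $G2^{-h}$, every restricted gate $g|_\rho$ has a decision tree of depth at most $h$. The value $g_I$ is the coefficient of the monomial $\{u_i:i\in I\}$ in $g|_\rho$.

A function with such a tree has at most $(2h)^j$ monomials of degree $j$. Indeed, if the monomial $U$ occurs, then the tree queries all of $U$ on some input that is zero outside $U$. Otherwise, setting the other variables to zero would leave a function of degree less than $j$. The set $U$ is determined by the $j$ times at which it is queried and the $j$ answers, because all other answers are zero.

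Given $\rho$, the set $\{u_i:i\in I\}$ is uniform among at least $(\lambda M/2)^j$ possibilities. Summing over gates and sets $I$, and using (5), we find that (d) has probability at most

$$2^tG2^{-h}+G\sum_{j>r/2}\Bigl(\frac{4th}{\lambda M}\Bigr)^{j}\ \le\ 2^{-tL}+2M^{7\ell-r/4}\ \le\ 2^{-tL}+2M^{-3}.$$

**The contradiction.** The four bounds sum to less than one, so some outcome avoids all four events. For this outcome, $\psi$ is true in $\mathbf A_{[t]}$ and false in every $\mathbf A_J$ with $|J|\le r$. A minimal $J$ with $\mathbf A_J\models\psi$ gives a monomial of degree greater than $r$ at the output gate.

Inputs have degree at most one, and negation does not increase degree. The degree of a binary gate is at most the sum of the degrees of its inputs. In topological order, the first gate of degree greater than $r/2$ therefore has degree at most $r$. This is event (d), a contradiction.

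**Positive sentences.** Let $\psi$ be positive. On word databases with at least $\ell$ isolated elements, we claim that each subformula $\forall x\,\theta$ is equivalent to

$$\exists x\,\Bigl(\mathrm{iso}(x)\wedge\bigwedge_{y}x\ne y\wedge\theta\Bigr),$$

where $y$ ranges over the other free variables of $\theta$. There are at most $\ell-1$ of these, which gives one direction.

For the other, add infinitely many isolated elements. By the $\ell$-pebble game, this changes no $\ell$-variable formula. A surjective endomorphism now maps the witness for $x$ to any prescribed element and fixes the values of the other free variables. Positive formulas are preserved by surjective homomorphisms, and the claim follows.

Making all these replacements gives a sentence in $\mathrm{FO}^{\ell,2}$ of size $O(\ell\|\psi\|)$ that detects $C$. Since $\ell\le t$, the last assertion follows after increasing $\gamma$. ∎

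### 5.3 The trade-off

**Theorem 5.4.** *There is an absolute $\varepsilon>0$ such that the following holds for every rich pair $(\sigma,k)$ and all $n,\ell\ge2$. There is $\varphi\in{\approx}\mathrm{EP}^k_\sigma$ with $\|\varphi\|\le n$ such that, for every $d\ge1$, every $\psi\in\mathrm{FO}^{\ell,d}_\sigma$ that agrees with $\varphi$ on finite structures satisfies*

$$\ell\,(\log\|\psi\|+d\log n)\ge\varepsilon n .$$

*If $\psi$ is positive, this holds with $d$ replaced by $1$.*

*Proof.* We may assume that $n/\ell\ge c_0\log n$ for a large absolute constant $c_0$. Otherwise the inequality holds for every $\psi$ once $\varepsilon\le1/c_0$.

Put $r=40\ell$ and $t=1000r$. We need a $t\times(t/2)$ matrix $H$ over $\mathbb F_2$ that has at most four ones in each row and in which any $r$ rows are linearly independent. The usual random construction of sparse parity checks provides one.

Let each row be the sum of four independent random unit vectors. Then $j$ given rows sum to zero only if their $4j$ unit vectors can be matched into equal pairs. This has probability at most $(4j)^{2j}(2/t)^{2j}$. So the probability of a dependence among at most $r$ rows is at most

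$$\sum_{j=1}^{r}\Bigl(\frac{et}{j}\Bigr)^{j}\Bigl(\frac{8j}{t}\Bigr)^{2j}\le\sum_{j\ge1}\Bigl(\frac{64e}{1000}\Bigr)^{j}<1 .$$

For $q\ge\lceil\log t\rceil$, put $\Sigma=\mathbb F_2^q$ and $C=\{Hy:y\in\Sigma^{t/2}\}$. This code is $r$-wise independent, and $|C|\le|\Sigma|^{t/2}$. The word length is $L=\lceil\log t\rceil+q\le2q$.

Take the bits of $y$ as auxiliary variables. The statement $w_i=\langle i,(Hy)_i\rangle$ then consists of unit clauses and $q$ parity constraints on at most five variables each. Lemma 2.1 gives a sentence $\varphi$ that holds in a word database exactly when it contains a codeword. Its size is at most $c_1tq$, for an absolute constant $c_1\ge2$.

Let $q$ be the largest multiple of four with $c_1tq\le n$. If $c_0$ is large enough, then $q\ge\lceil\log t\rceil$ and $q=\Omega(n/\ell)$. Also $tL\le n$. Lemma 5.3, with $\pi$ the identity and $M=2^{q/4}$, gives $q/4\le\gamma(\log\|\psi\|+d\log n)$, where $d$ may be replaced by $1$ for positive $\psi$. ∎

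### 5.4 The multiplicity-code queries

**Theorem 5.5.** *There is an absolute $\varepsilon>0$ such that the following holds for every rich pair and all large $m$. Let $\psi$ have at most $m$ variables and agree with $\chi_m$ on finite structures. If $\psi$ is positive or has at most $\varepsilon m$ blocks, then $\|\psi\|\ge m^{\varepsilon m}$.*

*Proof.* Let $\pi$ map a symbol to its key, so that $|K|=p^m\ge m^{4m}$. Word databases falsify $\mathrm{Inc}$. On those considered in Section 5.2, $\mathrm{Col}$ expresses the existence of a collision. Hence $\psi$ detects $C_m$.

This code is $40m$-wise independent and has $|\Sigma|^{r}\le|\Sigma|^{p/2}$ codewords. Lemma 5.3, with $\ell=m$, $M=m^m$ and $pL\le m^6$, gives

$$m\log m\le\gamma\,(\log\|\psi\|+6\varepsilon m\log m).$$

Take $\varepsilon=1/(7\gamma)$. ∎

## 6 Compilability with more alternations

For fixed $\ell$, Theorem 5.4 gives no information once $d$ exceeds a constant multiple of $n/\log n$. Over unary signatures, going substantially further requires a separation of complexity classes.

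**Theorem 6.1.** *Suppose that NP equals logspace-uniform $\mathrm{NC}^1$. Then there is a constant $\kappa$ such that every existential-positive sentence of size $n$ over unary symbols is equivalent to a sentence in $\mathrm{FO}^{\kappa,\kappa n}$ of size $n^{O(1)}$.*

*Proof.* Let the symbols of $\varphi$ be among $U_1,\dots,U_L$, where $1\le L\le n$. Define $W(\mathbf A)$ by taking $F(x)$ to be $x=x$ and $B_{j,1}(x)$ to be $U_j(x)$. Structures with the same words are homomorphically equivalent with respect to these symbols. So the truth of $\varphi$ depends only on $W=W(\mathbf A)$.

Let $u$ encode $\varphi$ in $O(n\log n)$ bits. Deciding the truth of $\varphi$ from $(u,W)$ is in NP. By assumption it has logspace-constructible circuits of depth $O(\log(|u|+L|W|))$. This is $O(n)$, since $|W|\le2^n$.

Put $n_0=\max(2,L,|u|)$. Lemma 3.1 handles the structures with $|W|\ge n_0$. For each fixed value of $|W|$ below $n_0$, the circuit has depth $O(\log n)$ and unfolds into a Boolean formula of polynomial size. Replace its inputs by the bits of $u$ and by the sentences "bit $j$ of the $i$th word is $1$". These sentences, and the case distinction on $|W|$, need polynomial size, $O(1)$ variables and $O(1)$ blocks. ∎

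Thus, over infinitely many unary symbols, a superpolynomial lower bound for every fixed number of variables and every linear number of blocks would imply that NP differs from uniform NC¹. In this sense the range of Theorem 5.4 is optimal there up to a factor of $O(\log n)$. We do not know how to close this gap, and we have not proved an analogue of Theorem 6.1 for graphs.

## References

1. Average-case hardness of planted $k$-XOR and $k$-SUM in AC⁰ with applications to fine-grained cryptography. arXiv:2612.39335, 2026.
2. N. Alon, R. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica*, 1987.
3. C. Berkholz, H. Chen. Compiling existential-positive queries to bounded-variable fragments. PODS 2019; arXiv:2611.26869.
4. M. Bienvenu, S. Kikot, R. Kontchakov, V. Podolskii, M. Zakharyaschev. Ontology-mediated queries: combined complexity and succinctness of rewritings via circuit complexity. *J. ACM*, 2018.
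5. A. Borodin, J. von zur Gathen, J. Hopcroft. Fast parallel matrix and GCD computations. *Information and Control*, 1982.
6. S. Bova, H. Chen. How many variables are needed to express an existential positive query? ICDT 2017.
7. R. Brent. The parallel evaluation of general arithmetic expressions. *J. ACM*, 1974.
8. H. Chen. On the complexity of existential positive queries. *ACM Trans. Comput. Log.*, 2014.
9. G. Gottlob, S. Kikot, R. Kontchakov, V. Podolskii, T. Schwentick, M. Zakharyaschev. The price of query rewriting in ontology-based data access. *Artificial Intelligence*, 2014.
10. V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.
11. D. Harnik, R. Raz. Higher lower bounds on monotone size. STOC 2000.
12. J. Håstad. Almost optimal lower bounds for small depth circuits. STOC 1986.
13. J. Holmgren, A. Wein. Counterexamples to the low-degree conjecture. ITCS 2021.
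14. N. Immerman. Languages that capture complexity classes. *SIAM J. Comput.*, 1987.
15. I. Kalev, A. Ta-Shma. Unbalanced expanders from multiplicity codes. RANDOM 2022.
16. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
17. S. Kopparty. List-decoding multiplicity codes. *Theory of Computing*, 2015.
18. S. Kopparty, S. Saraf, S. Yekhanin. High-rate codes with sublinear-time decoding. *J. ACM*, 2014.
19. K. Mulmuley. A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. *Combinatorica*, 1987.
20. A. Potukuchi. On the AC⁰[⊕] complexity of Andreev's problem. arXiv:1907.07969, 2019.
21. B. Rossman. On the constant-depth complexity of $k$-clique. STOC 2008.
22. W. Ruzzo. Tree-size bounded alternation. *J. Comput. Syst. Sci.*, 1980.
23. P. Spira. On time-hardware complexity tradeoffs for Boolean functions. Hawaii Symposium on System Sciences, 1971.
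24. Y. Uezato, Y. Nakamura. An exponential succinctness gap between three-variable logic and the calculus of relations. arXiv:2609.26778, 2026.
25. M. Vardi. On the complexity of bounded-variable queries. PODS 1995.
26. H. Vinall-Smeeth. From quantifier depth to quantifier number: separating structures with $k$ variables. LICS 2024; arXiv:2311.15885.
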